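# Breakdown of the deepest point under the metric spatial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outliers are needed to carry the deepest point of the metric spatial depth arbitrarily far from the data. In a Hilbert space the answer is the classical proportion $1/2$. We show that the worst-case answer is exactly $3-2\sqrt2$ over all metric spaces, $1/5$ over spaces of non-negative curvature, and $1-1/\sqrt2$ over Hadamard spaces. The last value is attained by the positive-definite matrices. We also find the four corresponding constants for the deepest observation, whose worst-case breakdown point is only $1/5$ already for Euclidean data. Finally, among Banach spaces and unbounded proper geodesic spaces with a cocompact isometry group, the value $1/2$ characterizes the convex subsets of Hilbert spaces.

**Keywords**: Alexandrov curvature, Breakdown point, Centerpoint theorem, Object data, Statistical depth

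## 1 Introduction

This work determines how robust the location estimate defined by the *metric spatial depth* of Virta (2023) is. For three points of a metric space $(\mathcal X,d)$ and a distribution $P$ on $\mathcal X$, let

$$
c(x,y;\mu):=\frac{d^2(x,\mu)+d^2(y,\mu)-d^2(x,y)}{2d(x,\mu)d(y,\mu)},\qquad D(\mu;P):=1-\mathrm E\,c(X_1,X_2;\mu),\tag{1}
$$

where $X_1,X_2\sim P$ are independent and $c:=0$ if $\mu\in\{x,y\}$. Thus $c$ is the cosine of the angle at $\mu$ in a plane triangle with the same side lengths, and the depth $D$ lies in $[0,2]$.

Virta proved that the depth of a fixed point has a bounded influence function. He proposed the maximizer of $D$, the *deepest point*, as a robust location estimate, and the maximizer over the sample, the *deepest observation*, as a computable substitute. A bound on the depth of each point does not, however, control where the maximum lies. We therefore ask for which $\varepsilon$ these two estimates stay bounded when $P$ is replaced by

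$$
Q=(1-\varepsilon)P+\varepsilon H\tag{2}
$$

with an arbitrary distribution $H$.

In a Hilbert space the deepest point of an atomless distribution is the spatial median, with breakdown point $1/2$ (Kemperman, 1987; Chakraborty and Chaudhuri, 2014). Konen and Paindaveine (2026) treat all spatial quantiles, and Bachoc et al. (2024) obtain analogous results for a different extension of the spatial depth, built from optimal transport maps. For metric half-space depths, Dai and Lopez-Pintado (2023) and Louvet and Paindaveine (2026) bound the breakdown point in terms of the maximal depth of the clean data, following Donoho and Gasko (1992). Without symmetry, those bounds deteriorate as the dimension grows. To our knowledge, the breakdown point of the maximizer of (1) has not been studied outside Hilbert spaces.

Our main result gives the exact worst-case breakdown points in four classes of spaces.

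| Class of spaces | Deepest point | Deepest observation |
|---|---|---|
| All metric spaces | $3-2\sqrt2\approx0.172$ | $3-2\sqrt2$ |
| Non-negatively curved spaces | $1/5$ | $1/5$ |
| Hadamard spaces | $1-1/\sqrt2\approx0.293$ | $3-2\sqrt2$ |
| Hilbert spaces | $1/2$ (classical) | $1/5$ |

*Table 1: Worst-case breakdown points.*

To see where the numbers come from, place all outliers in a distant cluster. We will show that the clean observations have mean depth at least $1/2$ with respect to $P$, and hence about $\frac12(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)$ or more with respect to $Q$. A point between the two clusters has depth about $4\varepsilon(1-\varepsilon)$, and the two quantities meet at $\varepsilon=1/5$. If the outliers form a star, as in Virta's British rail example, its hub gains a further $2\varepsilon^2$, and they meet at $3-2\sqrt2$. In a Hadamard space there is a point of depth at least $1$ near the clean data, and the hub reaches this level at $1-1/\sqrt2$. The proofs show that no other contamination is worse, and construct distributions for which no other point of the space prevents breakdown.

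Our contributions are as follows:

- We prove a dimension-free centerpoint theorem for $D$ and explicit bias bounds, which give the lower bounds in Table 1 (Sections 2.1 and 2.2).
- We show that, in a sufficiently homogeneous space, every departure from flatness lowers the worst-case breakdown point below $1/2$ (Section 2.3).
- We prove that all the constants are sharp (Section 3).
- We give finite-sample versions of the bounds (Section 4).

## 2 The deepest point

All spaces are complete and separable, and $B(o,R)$ is a closed ball. Segments, rays and lines are isometric images of compact intervals, $[0,\infty)$ and $\mathbb R$, respectively. A space is *geodesic* if any two points are joined by a segment. For a midpoint $m$ of $x_0,x_1$ and a point $z$, put

$$
\Gamma(m,z):=d^2(m,z)+\tfrac14d^2(x_0,x_1)-\tfrac12d^2(x_0,z)-\tfrac12d^2(x_1,z).\tag{3}
$$

A geodesic space is *Hadamard* if $\Gamma\le0$ for all such choices, and *non-negatively curved* if $\Gamma\ge0$ for all of them. Proofs are collected in Appendix A.

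### 2.1 Depth of the deepest point

By Sturm (1999), see also Lang and Schroeder (1997), a non-negatively curved space satisfies

$$
\sum_{i,j}\lambda_i\lambda_jd^2(x_i,x_j)\le2\sum_i\lambda_id^2(x_i,\mu)
$$

for all points and all probability vectors $\lambda$. Let $P$ have masses $p_i$ at finitely many points $x_i$. Taking $\lambda_i\propto p_i/d(x_i,\mu)$ over the points $x_i\ne\mu$ gives $D(\mu;P)\le1$. Approximation by empirical distributions then shows that, in such a space,

$$
D(\mu;P)\le1\quad\text{for all }\mu\text{ and }P.\tag{4}
$$

Bachoc et al. (2024) make a related remark about positively curved manifolds.

For robustness we need bounds in the opposite direction. Recall that a *geometric median* of $P$ is a minimizer of $\mu\mapsto\mathrm E\{d(X,\mu)-d(X,o)\}$, where $o$ is any fixed point. In a Hadamard space this function is convex, continuous and coercive, so a minimizer exists (Bačák, 2014).

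**Theorem 1.**

(i) *In every metric space, $\mathrm E\,D(X;P)\ge1/2$ for $X\sim P$.*

(ii) *In a Hadamard space, every geometric median $m$ of $P$ satisfies $D(m;P)\ge1-P(\{m\})$.*

(iii) *A geodesic space is Hadamard if and only if $\sup_\mu D(\mu;P)\ge1$ for every atomless $P$.*

The constant in (i) is optimal: under the uniform distribution on an $n$-point space with the discrete metric, every point has depth $\frac12+\frac1{2n}$. Part (iii) is a depth analogue of the characterization of Hadamard spaces by a variance inequality in Sturm (2003).

### 2.2 Robustness of the deepest point

Maximizers need not exist, so we define breakdown through suprema. The deepest point *breaks down* at $(P,\varepsilon)$ if, for every bounded set $B$, some $Q$ of the form (2) satisfies

$$
\sup_{\mu\in B}D(\mu;Q)<\sup_{\mu\in\mathcal X}D(\mu;Q).
$$

Then every maximizer, and every sufficiently accurate approximate maximizer, lies outside $B$. Let $\varepsilon^*(P)$ be the infimum of such $\varepsilon\in(0,1)$, with $\inf\emptyset=1$, and let $\varepsilon^*(\mathcal X)$ be the infimum of $\varepsilon^*(P)$ over atomless $P$. Restricting both suprema to the support of $Q$ defines the quantities $\varepsilon^\circ(P)$ and $\varepsilon^\circ(\mathcal X)$ for the deepest observation.

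**Theorem 2.** *Let $Q$ be as in (2), with $P\{B(o,R)\}=1$ and $\varepsilon\le1/3$. If $d(\mu,o)>4R$, then*

$$
\sup_{x\in B(o,4R)}D(x;Q)-D(\mu;Q)\ \ge\ G(\varepsilon)-\frac{8R}{d(\mu,o)-4R},\tag{5}
$$

*where one may take*

(i) *$G(\varepsilon)=\frac12(1-6\varepsilon+\varepsilon^2)$ in every metric space;*

(ii) *$G(\varepsilon)=\frac12(1-\varepsilon)(1-5\varepsilon)$ in every space satisfying (4);*

(iii) *$G(\varepsilon)=1-4\varepsilon+2\varepsilon^2-\sup_xP(\{x\})$ in every Hadamard space.*

*In (i) and (ii) the supremum in (5) may be restricted to the support of $P$.*

Whenever $G(\varepsilon)>0$, all deepest points thus lie within distance $\{4+8/G(\varepsilon)\}R$ of $o$. Part (ii) covers all subsets of Hilbert spaces and the 2-Wasserstein spaces over $\mathbb R^p$, which are non-negatively curved (Ambrosio et al., 2008). Together with the examples in Section 3, Theorem 2 yields our main result.

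**Theorem 3.** *The infima of $\varepsilon^*(\mathcal X)$ and $\varepsilon^\circ(\mathcal X)$ over each of the four classes of spaces are those given in Table 1.*

### 2.3 Spaces with breakdown point $1/2$

We next identify the spaces in which the Euclidean value survives. A space is *proper* if its closed balls are compact, and *cocompact* if the images of some compact set under its isometries cover it.

The Busemann function of a ray $\gamma$ is $b(z):=\lim_{t\to\infty}\{d(z,\gamma(t))-t\}$. For $Z\sim H$ with $H(\{\mu\})=0$, define

$$
u_\gamma(\mu;H):=1+\mathrm E\frac{b(\mu)-b(Z)}{d(\mu,Z)},\qquad \Lambda_\varepsilon:=\varepsilon^2D(\mu;H)+2\varepsilon(1-\varepsilon)\{2-u_\gamma(\mu;H)\}.\tag{6}
$$

The number $\Lambda_\varepsilon$ is the limiting depth of $\mu$ when the clean data recede to infinity along $\gamma$.

**Lemma 1.** *Let $\gamma$ be a ray in a proper cocompact space, or a straight ray in a Banach space. If $\Lambda_\varepsilon>1$ for some $\mu$ and some finitely supported $H$ with $H(\{\mu\})=0$, then $\varepsilon^*(\mathcal X)\le\varepsilon$.*

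**Theorem 4.** *Let $\mathcal X$ be an unbounded, proper, cocompact geodesic space, or a non-zero Banach space. Then $\varepsilon^*(\mathcal X)\le1/2$, with equality if and only if $\mathcal X$ is isometric to a convex subset of a Hilbert space.*

In particular, Euclidean spaces are the only connected non-compact homogeneous Riemannian manifolds with $\varepsilon^*=1/2$. The inequality is strict for the cylinder $\mathbb S^1\times\mathbb R$, although it is locally flat. It is also strict for every $L_p$-norm with $p\ne2$ in dimension at least two, a family that Virta uses for classification.

## 3 Four extremal scenarios

Each of the following scenarios shows that one of our lower bounds cannot be improved.

### 3.1 Manhattan distance

No point is deep with respect to the vertices of a high-dimensional cube under the $\ell_1$-norm, while the coordinate axes form a perfect star. Using the former as clean data and the latter as outliers gives the smallest possible breakdown point.

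**Lemma 2.** *We have $\varepsilon^*(\ell_1)=3-2\sqrt2$, and $\varepsilon^*(\mathbb R^p,\|\cdot\|_1)\to3-2\sqrt2$ as $p\to\infty$.*

### 3.2 Hyperbolic spaces and positive-definite matrices

Under negative curvature, approximate stars exist already in dimension two.

**Lemma 3.** *If a proper cocompact Hadamard space $\mathcal X$ contains an isometric copy of a rescaled hyperbolic plane, then $\varepsilon^*(\mathcal X)=1-1/\sqrt2$.*

For every $p\ge2$, this covers the hyperbolic space $\mathbb H^p$ and the $p\times p$ positive-definite matrices with the affine-invariant metric. In the latter, the required plane consists of the matrices $\mathrm{diag}(A,I_{p-2})$ with $\det A=1$.

### 3.3 A sharpened pencil

Let $\mathcal X_m$ be the boundary of the convex set

$$
\{(z,s)\in\mathbb R^{m+1}\times\mathbb R:\ \|z\|\le\min(2s/\sqrt5,\,4/3)\},
$$

with its intrinsic metric. It is a half-cylinder with a conical tip. Being a convex hypersurface, it is non-negatively curved (see Alexander et al., 2008). We place the clean data on a cross-section of the tip. The opening angle is chosen so that the apex and two typical observations form an equilateral triangle.

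**Lemma 4.** *We have $\varepsilon^*(\mathcal X_m)\to1/5$ as $m\to\infty$.*

### 3.4 Data on a high-dimensional sphere

The center of a sphere is deep, but it is not an observation. Restricting the maximization to the data can therefore remove the advantage of Hadamard spaces.

**Lemma 5.** *We have $\varepsilon^\circ(\mathbb R^p)\to1/5$ and $\varepsilon^\circ(\mathbb H^p)\to3-2\sqrt2$ as $p\to\infty$.*

## 4 Sample deepest point

Theorem 2 allows atoms, so it applies directly with $P$ the empirical distribution of the clean observations.

**Corollary 1.** *Suppose that all but $k$ of $n$ observations lie in $B(o,R)$, where $k/n\le1/3$. If $G(k/n)>0$ in case (i) or (ii) of Theorem 2, then every deepest point and every deepest observation lies within distance $\{4+8/G(k/n)\}R$ of $o$. In a Hadamard space, if the $n-k$ observations are distinct, the conclusion for deepest points also holds with $G(\varepsilon)=1-4\varepsilon+2\varepsilon^2-1/(n-k)$, provided that this is positive.*

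The constant $1/5$ is visible at moderate sample sizes. Let the clean observations be the $m=n-k$ vertices of a regular Euclidean simplex. Put $k$ distinct outliers on a ray that leaves its center perpendicularly, and translate them to infinity. In a Euclidean space, $1-D$ is the squared length of the average unit vector towards the observations. Hence $n^2(1-D)$ tends to $m(m-1)/2+k^2$ at a vertex, and to $(m-k+1)^2$ at the nearest outlier.

The second number is the smaller one when $k\ge m/4+1$. Among 100 Euclidean observations, 21 outliers can thus make the deepest observation arbitrarily remote, whereas 19 never can.

## 5 Discussion

The deepest point has a positive breakdown point in every metric space, with no assumption on dimension, moments or symmetry. In the worst case it is nevertheless less robust than the geometric median, which by (13) below resists every $\varepsilon<1/2$ in every space. Our examples show two causes for this. The clean data may have no deep point, and the outliers may create a point of depth greater than one.

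The constants in Table 1 are worst cases over whole classes, and Lemmas 2, 4 and 5 approach them as the dimension grows. We have not determined $\varepsilon^\circ(\mathbb R^p)$ for fixed $p\geq2$, or the exact value of $\varepsilon^*$ for the remaining $L_p$-spaces and the multivariate Wasserstein spaces.

## A Proofs

We begin with four elementary facts. Write $K_\mu(P,H):=1-\mathrm E\,c(X,Z;\mu)\in[0,2]$ for independent $X\sim P$ and $Z\sim H$. For $Q$ as in (2),

$$
D(\mu;Q)=(1-\varepsilon)^2D(\mu;P)+2\varepsilon(1-\varepsilon)K_\mu(P,H)+\varepsilon^2D(\mu;H).\tag{7}
$$

If $\mu\notin\{x,z\}$, the definition of $c$ and the triangle inequality give

$$
1-c(x,z;\mu)\le\frac{d^2(x,z)}{2d(x,\mu)d(z,\mu)},\tag{8}
$$

$$
0\le c(x,z;\mu)-\frac{d(\mu,z)-d(x,z)}{d(\mu,x)}\le\frac{d(\mu,x)}{2d(\mu,z)}.\tag{9}
$$

Indeed, the middle term of (9) equals $[d^2(\mu,x)-\{d(\mu,z)-d(x,z)\}^2]/\{2d(\mu,x)d(\mu,z)\}$. By (8), if $P$ is carried by a set of diameter at most $\Delta$ at distance at least $L$ from $\mu$, then $D(\mu;P)\le\min\{2,\Delta^2/(2L^2)\}\le\Delta/L$.

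Finally, let $\sigma:I\to\mathcal X$ be a segment and let $P$ be the law of $\sigma(S)$, where $S$ is atomless. Suppose that $d(y_k,\sigma(s))\to f(s)$ on $I$, and that $f(s)\ge|s-\tau|$ on $I$ for some real $\tau$. Then

$$
1-D(y_k;P)\to\Big\{\mathrm E\frac{\tau-S}{f(S)}\Big\}^2+\mathrm E\frac{f^2(S_1)-(S_1-\tau)^2}{f(S_1)f(S_2)},\tag{10}
$$

where $S_1,S_2$ are independent copies of $S$, and both terms are non-negative. To see this, note that $f$ has at most one zero, apply dominated convergence, and expand $(S_1-S_2)^2$ around $\tau$.

### Proof of Theorem 1

(i) Three distinct points $x,y,z$ have the distances of a possibly degenerate plane triangle. If $v_1,v_2,v_3$ are the unit vectors along its cyclically oriented sides, then

$$
0\le\|v_1+v_2+v_3\|^2=3-2\{c(y,z;x)+c(x,z;y)+c(x,y;z)\}.
$$

This is the classical bound $3/2$ for the sum of the three cosines. If the points are not distinct, the sum is $0$ or $1$. Taking expectations over three independent draws from $P$ proves the claim.

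(ii) Let $y\ne m$, and let $\sigma$ be the segment from $m=\sigma(0)$ to $y$. In a Hadamard space $t\mapsto d^2(x,\sigma(t))-t^2$ is convex, so

$$
d^2(x,\sigma(t))\le d^2(x,m)+t^2-2t\,d(x,m)\,c(x,y;m).
$$

For $x\ne m$, the upper limit of $\{d(x,\sigma(t))-d(x,m)\}/t$ as $t\downarrow0$ is therefore at most $-c(x,y;m)$. For $x=m$ the quotient is $1$. These quotients are bounded by one in absolute value and have non-negative mean, because $m$ is a median. Fatou's lemma gives $\mathrm E\,c(X,y;m)\le P(\{m\})$. This also holds for $y=m$, and it remains to integrate over $y\sim P$.

(iii) Necessity follows from (ii). For sufficiency we adapt Sturm's device of perturbing a distribution carried by a segment. Let $\sigma:I=[-r,r]\to\mathcal X$ be a segment, let $S$ have a positive symmetric density on $I$, and let $P$ be the law of $\sigma(S)$.

Let $f$ be a limit of functions $d(y_k,\sigma(\cdot))$. The intervals $[s-f(s),s+f(s)]$ intersect pairwise, so they have a common point $\tau$, and (10) applies. Constant sequences show that $D(\cdot;P)\le1$.

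Suppose that $D(y_k;P)\to1$. Then $y_k$ is bounded by (8), and each subsequence has a further subsequence with a continuous limit $f$. Both terms in (10) vanish. The second forces $f(s)=|s-\tau|$, and the first then forces $\tau=0$. Hence $y_k\to\sigma(0)$.

Now let $H$ be atomless. By assumption, there are points $y_\eta$ with $D\{y_\eta;(1-\eta)P+\eta H\}\ge1-\eta^2$. Thus

$$
(1-\eta)^2\{1-D(y_\eta;P)\}+2\eta(1-\eta)\,\mathrm E\,c(X,Z;y_\eta)\le2\eta^2.
$$

The first term is non-negative. As $\eta\downarrow0$, we get $D(y_\eta;P)\to1$ and $\limsup\mathrm E\,c(X,Z;y_\eta)\le0$. Dominated convergence gives $\mathrm E\,c(X,Z;\sigma(0))\le0$.

Let the law of $S$ tend weakly to $\frac12(\delta_{-r}+\delta_r)$, and let $H$ be uniform on segments shrinking to $z\ne\sigma(0)$. We obtain

$$
c(\sigma(-r),z;\sigma(0))+c(\sigma(r),z;\sigma(0))\le0.
$$

This is the inequality $\Gamma(\sigma(0),z)\le0$ for the endpoints of $\sigma$, and that inequality is trivial for $z=\sigma(0)$. Since every midpoint of two distinct points lies on a segment joining them, the space is Hadamard. ∎

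### Proof of Theorem 2

The key step is that, for any four points with $\mu\ne x$,

$$
A:=\frac{c(y,z;x)+c(x,z;y)}2\le\frac{1+c(x,z;\mu)}2+\frac{d(x,y)}{d(x,\mu)}.\tag{11}
$$

It says that an outlier $z$ cannot both deprive the clean points $x,y$ of depth and give depth to a remote point $\mu$.

To prove (11), let $r=d(x,y)$, $p=d(x,z)$ and $q=d(y,z)$. If $x,y,z$ are distinct, then $r\le p+q$ gives

$$
A=\frac{(p+q)\{r^2-(p-q)^2\}}{4pqr}\le\frac r{p+q}.
$$

Hence $pA\le r$, and this is immediate also when some of the points coincide. Put $t=p/d(x,\mu)$. If $t\ge1$, then $A\le r/d(x,\mu)$ and (11) follows. If $t<1$, the arithmetic–geometric mean inequality gives $c(x,z;\mu)\ge(1-t^2)^{1/2}\ge1-t$. Since $A\le1$,

$$
A=(1-t)A+tA\le c(x,z;\mu)+r/d(x,\mu),
$$

which implies (11).

Set $\rho=2R/\{d(\mu,o)-R\}$ and $\kappa=2-K_\mu(P,H)\ge0$. Integrating (11) over independent $x,y\sim P$ and $z\sim H$ gives $\mathrm E\,K_X(P,H)\ge1-\kappa/2-\rho$ for $X\sim P$. Also $D(\mu;P)\le\rho$ by (8). By (7) and Theorem 1(i),

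$$
\mathrm E\,D(X;Q)-D(\mu;Q)\ge\tfrac12(1-\varepsilon)(1-5\varepsilon)+\varepsilon(1-\varepsilon)\kappa-\varepsilon^2D(\mu;H)-\rho.\tag{12}
$$

Part (i) follows from $D(\mu;H)\le2$. Under (4), we have

$$
1\ge D\{\mu;\tfrac12(P+H)\}\ge\tfrac12(2-\kappa)+\tfrac14D(\mu;H),
$$

so $D(\mu;H)\le2\kappa$. As $\varepsilon\le1/3$, the two middle terms on the right of (12) have a non-negative sum. This proves (ii).

For (iii), let $m$ be a geometric median of $Q$. With $Y\sim Q$,

$$
0\ge\mathrm E\{d(Y,m)-d(Y,o)\}\ge(1-2\varepsilon)d(m,o)-2(1-\varepsilon)R.\tag{13}
$$

Thus $m\in B(o,4R)$. Put $h=\varepsilon H(\{m\})$ and $w=Q\{B(o,4R)\}\ge1-\varepsilon+h$. Theorem 1(ii) gives $D(m;Q)\ge1-h-\sup_xP(\{x\})$. Applying (8) to pairs in $B(o,4R)$ and $1-c\le2$ to all other pairs gives

$$
D(\mu;Q)\le2(1-w^2)+\frac{8R}{d(\mu,o)-4R}.
$$

Since $2w^2\ge2(1-\varepsilon)^2+h$, subtracting the two bounds proves (iii). ∎

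### Proof of Theorem 3

Let $P$ be atomless, and let $\varepsilon<\varepsilon'$ both lie below the claimed constant. Choose a ball $B=B(o,R)$ with $(1-\varepsilon)P(B)\ge1-\varepsilon'$. Every $Q$ in (2) can then be written as $(1-\varepsilon')P(\cdot\mid B)+\varepsilon'H'$. Theorem 2 gives all the lower bounds except $1/2$.

For completeness, we verify the bound $1/2$ under our definition, for any closed convex subset $\mathcal X$ of a Hilbert space. Here $D(\mu;Q)=1-\|\mathrm E\,\mathrm{sgn}(Y-\mu)\|^2$, where $Y\sim Q$, $\mathrm{sgn}(x)=x/\|x\|$ and $\mathrm{sgn}(0)=0$. Projection onto $\mathcal X$ shows that $Q$ has an ambient geometric median $m\in\mathcal X$. It satisfies $\|\mathrm E\,\mathrm{sgn}(Y-m)\|\le h:=Q(\{m\})$.

By (13), $m$ lies in $B\{o,2R/(1-2\varepsilon')\}$, so this ball has $Q$-mass at least $1-\varepsilon'+h$. As $d(\mu,o)\to\infty$, we therefore have, uniformly in $H$,

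$$
\|\mathrm E\,\mathrm{sgn}(Y-\mu)\|\ge1-2\varepsilon'+2h-o(1).
$$

Remote points are thus less deep than $m$, and $\varepsilon^*(\mathcal X)\ge1/2$.

If $\mathcal X$ contains a ray $\gamma$, equality holds. Indeed, take $\varepsilon>1/2$, $P$ uniform on $\gamma[0,1]$, and $H$ uniform on $\gamma[k,k+1]$. The median of $Q$ has depth one, while on bounded sets the depth is at most $1-(2\varepsilon-1)^2+o(1)$ as $k\to\infty$.

The other upper bounds in the first column come from the constructions for Lemmas 2, 3 and 4 below. Those in the second column come from the constructions for Lemma 5. ∎

In the remaining proofs, $Q_k:=(1-\varepsilon)P+\varepsilon H_k$.

### Proof of Lemma 1

Choose isometries $T_k$ such that $T_k\gamma(k)$ stays in a compact set. By the Arzelà–Ascoli theorem, along a subsequence the segments $s\mapsto T_k\gamma(k+s)$, $s\in[0,1]$, converge uniformly to a segment $\sigma$. In a Banach space, take translations that make these segments coincide.

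Let $P$ be the law of $\sigma(S)$ with $S$ uniform, and let $H_k$ be the law of $T_kZ$. For every fixed $z$, uniformly in $s$,

$$
d(T_kz,\sigma(s))=k+s+b(z)+o(1).\tag{14}
$$

By (7)–(9) and (14), $D(T_k\mu;Q_k)\to\Lambda_\varepsilon>1$. It suffices to show that $\limsup D(y_k;Q_k)\le1$ for every bounded sequence $y_k$.

Passing to subsequences, assume that $d(y_k,\sigma(s))\to f(s)$ and $\mathrm E\{d(y_k,T_kZ)-k-b(Z)\}\to\tau$. By (14),

$$
\mathrm E\{d(y_k,T_kZ)-d(\sigma(s),T_kZ)\}\to\tau-s,
$$

so $|\tau-s|\le f(s)$. Put $a=\mathrm E\{(\tau-S)/f(S)\}$. Then $1-K_{y_k}(P,H_k)\to a$ by (9) and dominated convergence. Moreover, $\lim\{1-D(y_k;P)\}\ge a^2$ by (10), and $D(y_k;H_k)\to0$ by (8). Therefore

$$
\lim\{1-D(y_k;Q_k)\}\ge\{(1-\varepsilon)a+\varepsilon\}^2\ge0.\qquad∎
$$

### Proof of Theorem 4

The space contains a line. In the cocompact case, move the midpoints of ever longer segments into a compact set and take a limit. The proof of Theorem 3 therefore gives $\varepsilon^*(\mathcal X)=1/2$ if $\mathcal X$ is a convex subset of a Hilbert space. It remains to show that $\varepsilon^*(\mathcal X)\ge1/2$ forces this structure.

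Under this assumption, Lemma 1 gives $\Lambda_\varepsilon\le1$ for all $\varepsilon<1/2$. Letting $\varepsilon\uparrow1/2$, we obtain

$$
D(\mu;H)\le2u_\gamma(\mu;H)\tag{15}
$$

for all $\gamma,\mu,H$ allowed in that lemma. Steps 1 and 2 follow the pattern of the classical splitting theorem (see Burago et al., 2001), with (15) in place of a curvature bound.

*Step 1: distances to lines.* Let $\gamma$ be a line, straight in the Banach case, and let $b_\pm$ be the Busemann functions of $t\mapsto\gamma(\pm t)$. Fix $z$ off the line and $s<t$. Apply (15) to the positive ray, $\mu=\gamma(t)$ and $H=(1-\eta)\delta_{\gamma(s)}+\eta\delta_z$. This gives

$$
(1-\eta)\{1-c(\gamma(s),z;\gamma(t))\}\le1-\frac{t+b_+(z)}{d(z,\gamma(t))}.
$$

Let $\eta\downarrow0$ and write $\varphi(t)=d^2(z,\gamma(t))-t^2$. The result, together with its counterpart for the reversed line, reads

$$
2b_+(z)\le\frac{\varphi(t)-\varphi(s)}{t-s}\le-2b_-(z).
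$$

The triangle inequality gives $b_++b_-\ge0$. Hence $b_+(z)=-b_-(z)$ and $\varphi$ is affine. Both statements are trivial for $z$ on the line. In a Banach space, affinity of $\varphi$ is the parallelogram law, which settles that case. From now on, $\mathcal X$ is proper and cocompact.

*Step 2: splitting.* Fix a line $\gamma$ and put $\beta=-b_+=b_-$, a 1-Lipschitz function. Call a line $\lambda$ *vertical* if $\beta(\lambda(t))=t$ for all $t$. For any $z$, subsequential limits of segments from $z$ to $\gamma(\pm k)$ are rays along which $b_\pm$ decrease at unit speed. Along their concatenation $\beta$ grows at unit speed, so they form a vertical line through $z$.

For vertical lines $\lambda,\lambda'$, the function $d^2(\lambda(s),\lambda'(t))-(s-t)^2$ is non-negative because $\beta$ is 1-Lipschitz. By Step 1 it is affine in each variable, so it is constant. Thus $\mathcal X$ is the product $\mathbb R\times N$, where $N=\beta^{-1}(0)$ and squared distances add. The factor $N$ is proper. It is also geodesic, because the projection onto it is 1-Lipschitz.

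The upward vertical rays have the Busemann function $(t,y)\mapsto-t$, up to a constant. Let $\mu=(t,y)$ and $X=(S,Y)\sim P$ with $P(\{\mu\})=0$. Expanding the squared distances gives

$$
D(\mu;P)=2u-u^2-V,\tag{16}
$$

where

$$
u=u_\gamma(\mu;P)=1-\mathrm E\frac{t-S}{d(\mu,X)},\qquad V=\mathrm E\frac{d^2(y,Y_1)+d^2(y,Y_2)-d^2(Y_1,Y_2)}{2d(\mu,X_1)d(\mu,X_2)}.
$$

Fix distinct $x_0,x_1\in N$ and define $\Gamma$ by (3). If $N$ is a single point, there is nothing left to prove.

*Step 3: $\Gamma\ge0$ in $N$.* Take $S=0$ and a finitely supported $Y$. By (15) and (16), $u^2+V\ge0$. As $t\to\infty$ we have $u=O(t^{-2})$, so multiplication by $t^2$ yields $2\mathrm E\,d^2(y,Y)\ge\mathrm E\,d^2(Y_1,Y_2)$.

Let $y$ be a midpoint of $x_0,x_1$ and let $Y\sim\frac{1-\eta}2(\delta_{x_0}+\delta_{x_1})+\eta\delta_z$. The last inequality becomes $\eta(1-\eta)\Gamma(y,z)+\eta^2d^2(y,z)\ge0$. Hence $\Gamma(y,z)\ge0$.

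*Step 4: $\Gamma=0$ in $N$.* Fix $z_0,z_1\in N$ and a small $\eta>0$. Let $P$ be the law of $(S,Y)$, where $S$ is uniform on $[0,1]$ and, independently,

$$
Y\sim\tfrac{1-\eta}2(\delta_{x_0}+\delta_{x_1})+\tfrac\eta2(\delta_{z_0}+\delta_{z_1}).
$$

Define $\varepsilon<1/2$ by $\varepsilon/(1-\varepsilon)=1-\eta^2$, and let $H_k=\delta_{(2k,x_0)}$. Then $D\{(k,x_0);Q_k\}\to4\varepsilon(1-\varepsilon)$. By (7), (9) and (16),

$$
D(\mu;Q_k)\to4\varepsilon(1-\varepsilon)+(1-\varepsilon)^2(2\eta^2u-u^2-V).
$$

The convergence is uniform on bounded sets: the error in the quotient in (9) is at most $\min\{2,o(1)/|t-S|\}$, whose mean tends to zero uniformly in $t$. The limit is continuous in $\mu$ because $P$ is atomless.

If the last bracket were negative everywhere, it would have a negative maximum on each closed ball, and the deepest point would break down at $(P,\varepsilon)$. Consequently, for each $\eta$ there is a point $\mu=(t,y)$ at which

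$$
u^2+V\le2\eta^2u.\tag{17}
$$

We study these points as $\eta\downarrow0$. For $x\in\{x_0,x_1,z_0,z_1\}$, put

$$
g_x=d(y,x),\qquad a_x=\mathrm E\frac{g_x}{\{(t-S)^2+g_x^2\}^{1/2}}\in[0,1].
$$

Then

$$
V=\mathrm E\{a_{Y_1}a_{Y_2}c(Y_1,Y_2;y)\}=(1-\eta)^2V_0+2\eta(1-\eta)V_1+\eta^2V_2,
$$

where $V_0,V_1,V_2$ are the averages over the pairs $(x_i,x_j)$, $(x_i,z_j)$ and $(z_i,z_j)$, respectively. We have $4V_0\ge(a_{x_0}-a_{x_1})^2\ge0$, likewise $V_2\ge0$, and $|V_1|\le1$. Thus (17) forces $u\to0$.

Let $g=\max(g_{x_0},g_{x_1})\ge d(x_0,x_1)/2$. Since

$$
u\ge\tfrac{1-\eta}2\{1-t/(t^2+g^2)^{1/2}\},
$$

we get $t/g\to+\infty$. All four distances $g_x$ are $O(g)$. Hence $a_x=\{1+o(1)\}g_x/t$, and both $u$ and $V_1$ are $O(g^2/t^2)$. Now (17) gives

$$
t^2V_0/g^2\to0,\qquad\limsup t^2V_1/g^2\le0.
$$

The first relation says that $2g_{x_0}^2+2g_{x_1}^2-d^2(x_0,x_1)=o(g^2)$. Therefore $g$ stays bounded and, along a subsequence, $y$ converges to a midpoint $y_*$ of $x_0,x_1$. Along this subsequence, $4t^2V_1\to\Gamma(y_*,z_0)+\Gamma(y_*,z_1)$, so this sum is non-positive.

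Take $z_0$ to be any midpoint $m$ of $x_0,x_1$, and let $z_1=z$ be arbitrary. Then $\Gamma(y_*,m)=d^2(y_*,m)$, while $\Gamma(y_*,z)\ge0$ by Step 3. Hence $y_*=m$ and $\Gamma(m,z)=0$.

*Step 5: embedding.* By Step 4, $d^2(z,\sigma(t))-t^2$ is affine along every segment $\sigma$ of $N$. Induction on the size of the support then gives, for every finitely supported distribution $\nu$ on $N$, a point $m_\nu$ and a constant $v_\nu$ such that

$$
\int d^2(x,z)\,\nu(dx)=d^2(m_\nu,z)+v_\nu\quad\text{for all }z\in N.
$$

It follows that the integral of $d^2$ against $(\nu-\nu')\otimes(\nu-\nu')$ equals $-2d^2(m_\nu,m_{\nu'})\le0$. Thus $d^2$ is conditionally negative definite. By Schoenberg (1938), $N$ embeds isometrically into a Hilbert space, and so does $\mathbb R\times N$. The image is convex because the space is geodesic. ∎

In Lemmas 2–5, the lower bounds were proved in the first paragraph of the proof of Theorem 3. Only the upper bounds remain.

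### Proof of Lemma 2

Fix $\varepsilon\in(3-2\sqrt2,1)$, and let $\|\cdot\|$ be the $\ell_1$-norm. Let $\xi_1$ be uniform on $[-1,1]$ and $\xi_2,\dots,\xi_m$ uniform on $\{-1,1\}$, all independent. Let $P$ be the atomless law of $X=m^{-1}\sum_{i\le m}\xi_ie_i$. Let $H_k$ be the law of

$$
Z=X'+k^2e_{m+1}+k\,e_{m+1+J},
$$

where $X'$ is an independent copy of $X$, and $J$ is independent and uniform on $\{1,\dots,m\}$. At $\mu_k=k^2e_{m+1}$ we have $D(\mu_k;H_k)\to2-2/m$. Also, (8) and (9) give $D(\mu_k;P)\to0$ and $K_{\mu_k}(P,H_k)\to2$. Hence

$$
D(\mu_k;Q_k)\to4\varepsilon-2\varepsilon^2-2\varepsilon^2/m.\tag{18}
$$

Write an arbitrary point as $\mu=y+v$, where $y$ consists of its first $m$ coordinates. Put $t=\|v\|$ and $s=1/(1+t)$. Then

$$
d(\mu,X)=\|X-y\|+t,\qquad d(X,Z)-d(\mu,Z)\le\|X-X'\|-\|X'-y\|+t.
$$

We have $\mathrm E\|X-y\|\ge1-1/m$ and $\mathrm E\|X-X'\|\le1$, and both variables have variance at most $4/m$. Let $\delta=m^{-1/4}$. By Chebyshev's inequality, outside an event of probability $O(m^{-1/2})$, uniformly in $y$,

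$$
\|X-X'\|\le1+\delta,\qquad\|X-y\|\ge1-\delta,\qquad\|X'-y\|\ge1-\delta.
$$

By (8) and the left inequality in (9),

$$
D(\mu;P)\le s^2/2+O(\delta),\qquad K_\mu(P,H_k)\le2-s+O(\delta),
$$

with absolute constants, for all $\mu$ outside the support of $H_k$. Also, $D(\mu;H_k)\to0$ uniformly on bounded sets. The resulting bound in (7) is convex in $s\in[0,1]$. Hence, for every bounded $B$,

$$
\limsup_k\sup_{\mu\in B}D(\mu;Q_k)\le\max\{4\varepsilon(1-\varepsilon),\ \tfrac12(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)\}+O(\delta).
$$

Since $(1-\varepsilon)^2<4\varepsilon$, this is smaller than the limit in (18) for all large $m$, independently of $B$. The argument applies in $\ell_1$ and in every dimension $p\ge2m+1$. ∎

### Proof of Lemma 3

In the hyperbolic plane, take distinct rays $\gamma,\gamma_1,\dots,\gamma_n$ from a point $\mu$. By the hyperbolic law of cosines, there is a constant $C$ such that points on two different rays, at distances $r,r'$ from $\mu$, are at least $r+r'-C$ apart.

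Let $H$ be uniform on $\gamma_1(r),\dots,\gamma_n(r)$. As $r\to\infty$, we get $D(\mu;H)\to2-2/n$ and $u_\gamma(\mu;H)\to0$. Thus $\Lambda_\varepsilon$ can be made arbitrarily close to $4\varepsilon-2\varepsilon^2$. This exceeds one for $\varepsilon\in(1-1/\sqrt2,1)$, and Lemma 1 applies. ∎

### Proof of Lemma 4

Use coordinates $(t,\omega)\in[0,\infty)\times\mathbb S^m$, where $t$ is the distance from the apex. The length element is $dt^2+\{\frac23\min(t,2)\}^2d\omega^2$. For $\omega,\omega'$ at angle $\theta$, put $\phi=2\theta/3$ and $\chi=4\sin^2(\phi/2)$. The distance $f$ between $(1,\omega)$ and $(t,\omega')$ satisfies

$$
f^2\ge(t-1)^2+\min(t,2)\chi,\quad\text{with equality if }t\le2.\tag{19}
$$

For $t\le2$ this is the distance formula of a cone, since truncating the first coordinate at $2$ does not lengthen curves. For $t>2$, split a connecting curve at its last point on level $2$, and let $3\alpha/2$ be the angle between that point and $\omega$. The length is at least

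$$
\{1+8\sin^2(\alpha/2)\}^{1/2}+\{(t-2)^2+4(\phi-\alpha)^2\}^{1/2}.
$$

Minkowski's inequality and $\sqrt8\sin(\alpha/2)+2|\phi-\alpha|\ge\sqrt8\sin(\phi/2)$ give (19).

Put $f_0=\{(t-1)^2+\min(t,2)\}^{1/2}$. We claim that

$$
f_0^2-(t-1)f_0\ge1.\tag{20}
$$

For $t\le2$, the left side equals $1+(t-1)^2/(t+f_0)$. For $t\ge2$, it equals $2f_0/(f_0+t-1)$. Both are at least one.

Let $\kappa=\min(\chi,1/\chi)$ for $\chi>0$. Then

$$
f^2\ge\kappa f_0^2,\qquad1-\frac{t-1}f\ge\kappa\Big(1-\frac{t-1}{f_0}\Big)\ge\frac\kappa{f_0^2}.\tag{21}
$$

The first and last inequalities follow from (19) and (20). For $t<1$, the middle one follows from $f^2\le f_0^2/\kappa$. For $t\ge1$, it holds because $1-(t-1)\{(t-1)^2+\min(t,2)\chi\}^{-1/2}$ is non-negative, non-decreasing and concave in $\chi>0$.

Let $P$ be uniform on level $t=1$, and let $H_k$ be the point mass at $z_k=(2k,\omega_0)$. For $\mu=(t,\omega')$ in a bounded set, $d(\mu,z_k)=2k-t+o(1)$ uniformly. Let $\kappa_i$ be the value of $\kappa$ for the pair $X_i,\mu$, and let $\chi_{12}=d^2(X_1,X_2)$. The numbers

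$$
\alpha_m=\mathrm E\{\chi_{12}(\kappa_1\kappa_2)^{-1/2}\},\qquad\beta_m=\mathrm E\,\kappa_1
$$

do not depend on $\mu$, by symmetry. Each angle involved has density proportional to $\sin^{m-1}\theta$. Thus, as $m\to\infty$, we have $\chi\to1$ in probability and $\mathrm E\chi^{-2}=O(1)$. Since $\chi\le3$, uniform integrability gives $\alpha_m,\beta_m\to1$.

Fix a large $m$, and note that $\mathrm E(1/f)$ is bounded in $\mu$ by (21). From (8), (9) and (21),

$$
D(\mu;P)\le\frac{\alpha_m}{2f_0^2},\qquad K_\mu(P,H_k)\le2-\frac{\beta_m}{f_0^2}+o(1).
$$

Hence, uniformly on bounded sets as $k\to\infty$,

$$
D(\mu;Q_k)\le4\varepsilon(1-\varepsilon)-\frac{1-\varepsilon}{2f_0^2}\{4\varepsilon\beta_m-(1-\varepsilon)\alpha_m\}+o(1).
$$

For $\varepsilon>1/5$ and large $m$, the expression in braces is positive. Since $f_0$ is bounded on bounded sets and $D\{(k,\omega_0);Q_k\}\to4\varepsilon(1-\varepsilon)$, the deepest point breaks down. ∎

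### Proof of Lemma 5

In either space, take a line $\gamma$ and put $\mu=\gamma(0)$. Let $P$ be uniform on the unit sphere $\Sigma$ about $\mu$ in the totally geodesic hyperplane orthogonal to $\gamma$. By symmetry, $D(\cdot;P)$ has a constant value $D_p$ on $\Sigma$. Independent random directions are asymptotically orthogonal, so three draws from $P$ form an asymptotically equilateral triangle. Thus $D_p\to1/2$.

Let $T_k$ be the translation by $k$ along $\gamma$. For a finitely supported $H$ with $H(\{\mu\})=0$, let $H_k$ be the image of $(1-1/k)H+\delta_\mu/k$ under $T_k$.

For fixed $z$, the points $T_kz$ converge to the positive end of $\gamma$, whose Busemann function is constant on $\Sigma$. Hence $d(x,T_kz)-d(x',T_kz)\to0$ uniformly in $x,x'\in\Sigma$. By (7)–(9) and dominated convergence, uniformly in $x\in\Sigma$,

$$
D(x;Q_k)\to(1-\varepsilon)^2D_p+2\varepsilon(1-\varepsilon).\tag{22}
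$$

For large $k$, a given bounded set contains no other points of the support of $Q_k$. On the other hand, $\gamma(k)$ belongs to that support, and its depth tends to $\Lambda_\varepsilon$, computed for the negative ray of $\gamma$.

In $\mathbb R^p$, the choice $H=\delta_{\gamma(1)}$ gives $\Lambda_\varepsilon=4\varepsilon(1-\varepsilon)$. This exceeds the limit in (22) when $\varepsilon>1/5$ and $p$ is large. In $\mathbb H^p$, the stars from the proof of Lemma 3 make $\Lambda_\varepsilon$ arbitrarily close to $4\varepsilon-2\varepsilon^2$. This exceeds the limit in (22) when $\varepsilon>3-2\sqrt2$ and $p$ is large. ∎
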